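\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\title{The Worst-Case Delay of Sketched Krylov Subspace Solvers\\ in the Energy Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
We determine how many extra steps a Krylov solver needs to match the energy
error of $k$ conjugate gradient (CG) steps, when it reads its vectors only
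through an oblivious sketch with $\ell$ rows. The results concern worst-case
positive definite systems of large dimension, in exact arithmetic. For
condition number $\kappa$ and $\ell$ at least a constant multiple of $k$, the
least delay $d$ that gives a factor $2$ with constant probability satisfies
$d+1\asymp1+\sqrt{k\kappa/\ell}$. An unfactored preconditioner $M$ changes the
answer. The delay then grows like $\log(\cond(M)/\ell)$ even when the spectrum
of the preconditioned matrix stays in a fixed interval, and we find its leading
constant in the limit of small failure probability. If $\cond(M)$ is
unrestricted, even an almost square sketch does asymptotically no better than
Chebyshev iteration, on systems where preconditioned CG reaches the tolerance
in one step.

\section{Introduction}

Consider a linear system
\begin{align}
Ax=b,
\end{align}
where $A\in\R^{n\times n}$ is symmetric positive definite (SPD) with spectrum
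in $[1,\kappa]$. Started from zero, CG returns after $k$ steps the vector
$\breve x_k$ of
\begin{align}
\K_k(A,b):=\mathrm{Span}\{b,Ab,\dots,A^{k-1}b\}
\end{align}
that is closest to $x$ in the energy norm $\|\cdot\|_A$. Randomized Krylov
solvers search the same subspaces, but compute their coefficients from sketches
$\Omega v$, where $\Omega\in\R^{\ell\times n}$ is random. If the error is
measured by the residual norm, a sampling size $\ell=\mathcal O(k)$ loses only
a constant factor~\cite{BG,NT}.

The energy norm is more delicate. Timsit, Grigori and Balabanov~\cite{TGB}
studied randomized orthogonal projection methods (ROPMs), which impose the
sketched Galerkin condition of~\cite{BN}. For an $\epsilon$-embedding with
$\epsilon<\kappa^{-1/2}$ they proved
\begin{align}\label{eq:TGB}
\|x-x_k\|_A\le\frac{1+\epsilon\sqrt\kappa}{1-\epsilon\sqrt\kappa}\,
\|x-\breve x_k\|_A .
\end{align}
With a Gaussian sketch this asks for $\ell$ of order $k\kappa$. Their
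experiments with $\ell\approx5k$ are far more favorable: apart from spikes, the
ROPM error follows the CG error with a short lag. One may therefore hope that a
small sketch is always enough, for ROPMs or for some better method, once a few
extra steps are allowed. We call $d$ the \emph{delay} in the requirement
\begin{align}\label{eq:goal}
\Prob\big(\|x-x_{k+d}\|_A\le C\,\|x-\breve x_k\|_A\big)\ge1-\delta ,
\end{align}
and we ask for the least delay $d^\star$ that can be guaranteed on all systems,
in all dimensions. The minimum is taken over all distributions of $\Omega$ and
all ways of turning the sketches into an element of $\K_{k+d}(A,b)$.

Irregular or delayed convergence of sketched projections is also discussed
in~\cite{GS,GKSS}. Grigori, Kressner, Shao and Simunec~\cite{GKSS} remove it by
solving an unsketched least-squares problem, which takes them outside the class
studied here. Zhou and Tisseur~\cite{ZT} show that Gaussian sketched
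Rayleigh--Ritz extraction moves a Ritz value, to first order, by an amount
proportional to its residual norm over $\sqrt\ell$. Our first lower bound
exploits the same effect, but must rule out every other extraction and every
use of the extra steps. For sketched least squares, lower bounds are known for
all estimators under a Gaussian sketch~\cite{SPO}, and for the sketch-and-solve
estimator under all oblivious sketches~\cite{EW}. They do not apply directly,
because a Krylov solver can exploit the symmetry of $A$. Matrix-vector lower
bounds such as~\cite{DEM} hold for CG too, so they do not separate a solver
from CG. Finally, Matalon and Spillane~\cite{MS}, following~\cite{GPS}, show
that GMRES in two different inner products can have unrelated convergence
curves. Our second lower bound shares their idea of building an inner product
from prescribed bases. Here the system must also be SPD, the result must cover
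all solvers, and the condition number of the inner product must be controlled
with the right exponent.

Our first result is that, for fixed $\delta\le\frac12$, for $C\ge2$, and for
$\ell$ at least a constant multiple of $k$,
\begin{align}\label{eq:law1}
d^\star+1\asymp1+\frac1C\sqrt{\frac{k\kappa}{\ell}},
\end{align}
with constants depending only on $\delta$. A delay $d$ thus lowers the sampling
size $k\kappa$ by a factor of order $(d+1)^2$ and no more. With
$\ell=\mathcal O(k)$ and fixed $C$, every solver needs a delay of order at
least $\sqrt\kappa$, even for $k=1$. The bound is attained by $d$ smoothing
steps followed by $k$ steps of a shifted sketched projection.

Our second result concerns preconditioning. For two test matrices
of~\cite{TGB}, a preconditioner lowers the condition number from $10^{28}$ or
more to $10^6$ or less, and one may ask which number matters for sketching.
Suppose that the SPD preconditioner $M$ is available only through solves, as in
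preconditioned CG (PCG). Let $M^{-1}A$ have spectrum in $[1,\kappa]$, let
$\cond(M)\le\chi$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For fixed
$\kappa>1$, $k$, $C\ge1$ and $\delta$, and for $\ell$ at least a constant
multiple of $k$, the least delay $d^\star_{\rm prec}$ satisfies
\begin{align}\label{eq:law2}
(1-\delta-o(1))\,\frac{\log(\chi/\ell)}{4\log(1/\rho)}\le d^\star_{\rm prec}
\le(1+o(1))\,\frac{\log(\chi/\ell)}{4\log(1/\rho)}
\qquad\text{as }\chi/\ell\to\infty .
\end{align}
Hence no guarantee of the form~\eqref{eq:goal} can depend on the system only
through the preconditioned condition number. The underlying lower bound is
explicit, and for a solver with $m$ steps it holds for every $\ell\le n-m-3$.

Section~\ref{sec:prelim} defines the class of solvers.
Section~\ref{sec:delay} proves~\eqref{eq:law1}, and Section~\ref{sec:prec}
proves~\eqref{eq:law2}.

\section{Preliminaries}\label{sec:prelim}

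\subsection{Notations}

As in~\cite{TGB}, a breve marks the estimates of CG or PCG. Arithmetic is
exact and the first guess is zero. We write $\|\cdot\|$ for the Euclidean and
spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_m$ for the real
polynomials of degree at most $m$. A \emph{Haar matrix} is a uniformly
distributed matrix with orthonormal columns. The total variation distance
between two laws is the largest difference between the probabilities that they
give to an event.

\subsection{Standard Krylov methods}

The vectors $y\in\K_m(A,b)$ are those of the form $y=x-p(A)x$ with $p\in\Pi_m$
and $p(0)=1$. We call $p$ a \emph{residual polynomial}. Given an SPD
preconditioner $M$, put
\[
B=M^{-1}A,\qquad z=M^{-1}b .
\]
PCG minimizes $\|x-y\|_A=\|p(B)x\|_A$ over $y\in\K_k(B,z)$, and CG is the case
$M=I$. If $B$ has spectrum in $[1,\kappa]$, then $d$ steps of Chebyshev
iteration multiply the energy error of any vector by at most $2\rho^d$, and use
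no inner product. See~\cite{Saad} for these facts.

\subsection{Random sketching}

A matrix $\Omega$ is an \emph{$\epsilon$-embedding} of a subspace $\mathcal V$ if
\begin{align}\label{eq:emb}
|\langle\Omega u,\Omega v\rangle-\langle u,v\rangle|\le\epsilon\|u\|\,\|v\|
\qquad\text{for all }u,v\in\mathcal V .
\end{align}
We write $u\perp^\Omega v$ when $\langle\Omega u,\Omega v\rangle=0$. We use two
known results.
\begin{itemize}
\item[(R1)] For a standard Gaussian $i\times j$ matrix with $i\ge j$, each of
the events $\sigma_{\max}>\sqrt i+\sqrt j+t$ and
$\sigma_{\min}<\sqrt i-\sqrt j-t$ has probability at most $e^{-t^2/2}$
\cite[Theorem II.13]{DS}.
\item[(R2)] Fix $\ell$ and $N$. The first $\ell$ rows of an $n\times N$ Haar
matrix, multiplied by $\sqrt n$, converge in total variation to a standard
Gaussian matrix as $n\to\infty$~\cite{DEL}.
\end{itemize}
Put $c_\delta=3\big(2+\sqrt{2\log(2/\delta)}\big)$ and suppose that
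$\ell\ge4c_\delta^2k$. By (R1), a matrix with independent
$\mathcal N(0,1/\ell)$ entries embeds any fixed subspace of dimension at most
$2k+2$, with probability at least $1-\delta$, for
\begin{align}\label{eq:gauss}
\epsilon=c_\delta\sqrt{k/\ell}\le\tfrac12 .
\end{align}

\begin{definition}\label{def:solver}
A \emph{sketched solver} with $m$ steps and sampling size $\ell$ consists of a
random matrix $\Omega\in\R^{\ell\times n}$, whose law does not depend on the
system, and a measurable, possibly randomized, rule that maps
\[
(\Omega,\ \Omega b,\ \Omega Ab,\ \dots,\ \Omega A^mb)
\]
to a residual polynomial $p\in\Pi_m$. Its estimate is $x_m=x-p(A)x$.
\end{definition}

The solver may depend on $n$, $k$, $\kappa$, $C$ and $\delta$, and its cost is
not limited. The definition covers ROPMs, sketched GMRES, their restarted
versions, and the algorithm arCG of~\cite{TGB}. Several sketches can be stacked
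into one, in which case $\ell$ is the total number of rows.

Both lower bounds use a random system, drawn independently of the solver. It is
enough to bound the probability of success on this system for a fixed $\Omega$
and a deterministic rule. By Fubini's theorem, every randomized solver then
obeys the same bound on some fixed system. We may also assume that $\Omega$ has
orthonormal rows, since for $\ell\le n$ any $\Omega$ is a left multiple of such
a matrix.

\section{Delay of Sketched Krylov Solvers}\label{sec:delay}

In this section $A$ has spectrum in $[1,\kappa]$, and
\[
m=k+d,\qquad \Lambda=\frac{\kappa}{(2d+1)^2}.
\]
Both sides of~\eqref{eq:law1} come from the polynomial $f\in\Pi_d$ defined by
\begin{align}\label{eq:f}
f(\kappa\sin^2\varphi)=\frac{\sin((2d+1)\varphi)}{(2d+1)\sin\varphi}.
\end{align}
This is the fourth-kind Chebyshev smoother of multigrid methods,
see~\cite{Lottes}. It satisfies
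\begin{align}\label{eq:fbounds}
f(0)=1,\qquad f(\lambda)^2\le1,\qquad \lambda f(\lambda)^2\le\Lambda
\qquad(0\le\lambda\le\kappa).
\end{align}
We first use $f$ to build a solver. We then place eigenvalues where the last
inequality is an equality, and show that no solver is better by more than a
constant factor.

\subsection{Quasi-optimality with a delay}

Let $\tilde r=f(A)b$ be the residual of $y_0=x-f(A)x$, and put
$\tilde\K_j=\K_j(A,\tilde r)$. For a shift $\mu>0$, we define $x_m$ by
\begin{align}\label{eq:PG}
x_m\in y_0+\tilde\K_k,\qquad b-Ax_m\perp^\Omega(A+\mu I)\tilde\K_k .
\end{align}
The test space is that of harmonic Ritz extraction~\cite{PPV} with target
$-\mu$. Algorithm~\ref{alg:smooth} computes $x_m$. It is a sketched solver with
$m$ steps.

\begin{algorithm}
\caption{Smoothed and shifted sketched projection}\label{alg:smooth}
\KwInput{$A$ with spectrum in $[1,\kappa]$, $b$, $k$, $d$, $\Omega$, $\mu>0$}
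\KwOutput{$x_{k+d}$ satisfying \eqref{eq:PG}}
Compute $y_0$ and $\tilde r=f(A)b$ with $d$ products by $A$\\
Run $k$ steps of randomized Arnoldi~\cite{BG} from $\tilde r$, giving
$AV_k=V_{k+1}H_{k+1,k}$\\
Solve $(H_{k+1,k}+\mu I_{k+1,k})^t\,(\|\Omega\tilde r\|e_1-H_{k+1,k}\,c)=0$\\
Return $y_0+V_kc$
\end{algorithm}

\begin{proposition}\label{prop:upper}
Let $0<\epsilon<1$, $\zeta=\epsilon\sqrt\Lambda$ and
$\mu=\frac{1-\epsilon^2}{\epsilon^2}\,\frac{\zeta}{1+2\zeta}$. If $\Omega$ is an
$\epsilon$-embedding of $\tilde\K_{k+1}$, then~\eqref{eq:PG} has a unique
solution, and
\[
\|x-x_{k+d}\|_A\le\frac1{1-\epsilon^2}
\Big(1+\frac{2\epsilon\sqrt\kappa}{2d+1}\Big)\|x-\breve x_k\|_A .
\]
\end{proposition}

\begin{proof}
Consider the inner product
$\langle u,v\rangle_\mu=\langle(A+\mu I)u,Av\rangle$. We have
$\|Av\|\le\|v\|_\mu$. Since $A\succeq I$, we also have
$\|(A+\mu I)u\|\le\sqrt{1+\mu}\,\|u\|_\mu$. Put $\gamma=\epsilon\sqrt{1+\mu}$.
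The choice of $\mu$ gives
\begin{align}\label{eq:mu}
1-\gamma^2=(1-\epsilon^2)\frac{1+\zeta}{1+2\zeta}>0,\qquad
1+\frac\Lambda\mu=1+\frac{\zeta(1+2\zeta)}{1-\epsilon^2}
\le\frac{(1+\zeta)(1+2\zeta)}{1-\epsilon^2}.
\end{align}
If $u\in\tilde\K_k$ and $Av\in\tilde\K_{k+1}$, then~\eqref{eq:emb} yields
\begin{align}\label{eq:form}
|\langle\Omega(A+\mu I)u,\Omega Av\rangle-\langle u,v\rangle_\mu|
\le\gamma\|u\|_\mu\|v\|_\mu .
\end{align}
The sketched form is therefore coercive on $\tilde\K_k$, so $x_m$ exists and is
unique.

Let $y^\star$ minimize $\|x-y\|_\mu$ over $y_0+\tilde\K_k$. Put
$u=x_m-y^\star$ and $v=x-x_m$. The sketched term in~\eqref{eq:form} vanishes
by~\eqref{eq:PG}, and $\langle u,v\rangle_\mu=-\|u\|_\mu^2$. Hence
$\|u\|_\mu\le\gamma\|v\|_\mu$, and
\[
\|x-y^\star\|_\mu^2=\|v\|_\mu^2-\|u\|_\mu^2\ge(1-\gamma^2)\|v\|_\mu^2
\ge(1-\gamma^2)\,\mu\,\|v\|_A^2 .
\]
The vector $y$ defined by $x-y=f(A)(x-\breve x_k)$ lies in $y_0+\tilde\K_k$.
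By~\eqref{eq:fbounds},
\[
\|x-y^\star\|_\mu^2\le\|x-y\|_\mu^2\le(\Lambda+\mu)\|x-\breve x_k\|_A^2 .
\]
Thus $\|v\|_A^2\le(1+\Lambda/\mu)(1-\gamma^2)^{-1}\|x-\breve x_k\|_A^2$, and
\eqref{eq:mu} concludes the proof.
\end{proof}

The embedded subspace has dimension at most $k+1$, whatever the delay.

\subsection{A lower bound for all sketched solvers}

Define the nodes
\[
\xi_j=\kappa\sin^2\frac{(2j+1)\pi}{2(2d+1)},\qquad j=0,\dots,d .
\]
They satisfy $\Lambda\le\xi_0<\dots<\xi_d=\kappa$. Let $L_0,\dots,L_d\in\Pi_d$
be their Lagrange polynomials, and put
\[
\sigma_j=|L_j(0)|\sqrt{\Lambda/\xi_j},\qquad
s_j=\frac{L_j}{\sqrt{\sigma_j\xi_j}},\qquad
\|s\|_\sigma^2=\sum_j\sigma_js(\xi_j)^2 .
\]

\begin{lemma}\label{lem:nodes}
We have $\sum_j\sigma_j=1$. For $0<a\le\Lambda$ and $s\in\Pi_d$,
\begin{align}
\sum_js_j(a)^2&\le\frac1\Lambda,\label{eq:info}\\
|s(a)-s(0)|&\le\frac a\Lambda\big(\|s\|_\sigma+|s(0)|\big).\label{eq:flat}
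\end{align}
\end{lemma}

\begin{proof}
By~\eqref{eq:f}, $f(\xi_j)=(-1)^j\sqrt{\Lambda/\xi_j}$. The sign of $L_j(0)$ is
also $(-1)^j$, so $\sum_j\sigma_j=\sum_jL_j(0)f(\xi_j)=f(0)=1$. Since
$0<a\le\xi_0$, we have $|L_j(a)|\le|L_j(0)|=\sigma_j\sqrt{\xi_j/\Lambda}$. This
gives $s_j(a)^2\le\sigma_j/\Lambda$, hence~\eqref{eq:info}. Interpolating the
polynomial $(s(\lambda)-s(0))/\lambda$ at the nodes gives
\[
\frac{|s(a)-s(0)|}a\le\sum_j\frac{\sigma_j|s(\xi_j)-s(0)|}{\sqrt{\Lambda\xi_j}}
\le\frac1\Lambda\sum_j\sigma_j|s(\xi_j)-s(0)| .
\]
The Cauchy--Schwarz inequality gives~\eqref{eq:flat}.
\end{proof}

The hard system has $k$ eigenvalues in $(1,2)$ whose exact positions are
random. Inequality~\eqref{eq:flat} will show that the solver cannot damp these
components without locating the eigenvalues. Inequality~\eqref{eq:info} will
limit how well it can locate them.

\begin{theorem}\label{thm:lower}
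Let $\ell\ge k\ge1$, $d\ge0$, $\kappa\ge25(2d+1)^2$ and $0<\beta\le1$. There is
$n_0$, depending only on these parameters, with the following property. For
every $n\ge n_0$ and every sketched solver with $k+d$ steps and sampling size
$\ell$, there is an SPD system with spectrum in $[1,\kappa]$ such that
$\breve x_k\ne x$ and
\begin{align}\label{eq:lower}
\Prob\Big(\|x-x_{k+d}\|_A^2\le
\beta\,\frac{k\kappa}{\ell(2d+1)^2}\,\|x-\breve x_k\|_A^2\Big)\le(50\beta)^{k/2}.
\end{align}
\end{theorem}

\begin{proof}
Put $E=\beta k\Lambda/\ell$, so that $E\le\Lambda$. We call the event
in~\eqref{eq:lower} \emph{success}. Since $18e<50$, we can fix $\iota>0$ with
$(18e\beta)^{k/2}+3\iota\le(50\beta)^{k/2}$.

\emph{Step 1: the random system.}
Fix distinct $a_1,\dots,a_k\in(1,2)$ and put
$\omega(\lambda)=\prod_i(1-\lambda/a_i)$. Let $\Theta\subset\R^k$ be a closed
ball of probability at least $1-\iota$ under
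$\mathcal N(0,(\Lambda/\ell)I_k)$. Draw $\theta$ from this Gaussian law
conditioned on $\Theta$. Let $\tau>0$ be small. Below, $o(1)$ refers to
$\tau\to0$, and is uniform in $\theta\in\Theta$, in $n$ and in the solver.

The roots of $\omega$ are simple. For small $\tau$ we can therefore define
$\lambda_i=a_i+o(1)\in(1,2)$ by $\omega(\lambda_i)=\tau\theta_i$. Draw an
independent $n\times(m+1)$ Haar matrix $U=[u_1,\dots,u_k,w_0,\dots,w_d]$, and put
\[
A=\sum_i\lambda_iu_iu_i^t+\sum_j\xi_jw_jw_j^t+(I-UU^t),\qquad
b=\sum_iu_i+\tau\sum_j\frac{\sqrt{\sigma_j\xi_j}}{\omega(\xi_j)}\,w_j .
\]
Here $\omega(\xi_j)\ne0$ because $\xi_j\ge\Lambda\ge25$. The vector $b$ has
components on $m+1>k$ distinct eigenvalues, so $\breve x_k\neq x$. The residual
polynomial $\prod_i(1-\lambda/\lambda_i)$ tends to $\omega$, and
$\sum_j\sigma_j=1$. Hence
\begin{align}\label{eq:cgerr}
\|x-\breve x_k\|_A^2\le\tau^2(1+o(1)).
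\end{align}

\emph{Step 2: a successful solver estimates $\theta$.}
Divide the residual polynomial of the solver by $\omega$, and write
$p=\omega s+\tau q$ with $s\in\Pi_d$ and $q\in\Pi_{k-1}$. Then
$\|x-x_m\|_A^2=\tau^2Q_{\tau,\theta}(s,q)$, where
\[
Q_{\tau,\theta}(s,q)=\sum_i\frac{(\theta_is(\lambda_i)+q(\lambda_i))^2}{\lambda_i}
+\sum_j\sigma_j\Big(s(\xi_j)+\tau\frac{q(\xi_j)}{\omega(\xi_j)}\Big)^2 .
\]
The coefficients of this quadratic form converge, uniformly on $\Theta$, to
those of
\[
Q_{0,\theta}(s,q)=\sum_i\frac{(\theta_is(a_i)+q(a_i))^2}{a_i}+\|s\|_\sigma^2 .
\]
If $Q_{0,\theta}(s,q)=0$, then $s$ has $d+1$ roots, so $s=0$. Then $q$ has $k$
roots, so $q=0$. By compactness, $Q_{0,\theta}$ is positive definite uniformly
on $\Theta$. With~\eqref{eq:cgerr}, success therefore implies
\[
Q_{0,\theta}(s,q)\le(1+o(1))E .
\]
In particular $(s,q)$ stays in a fixed bounded set, and
$s(0)=1-\tau q(0)=1+o(1)$. Also $\|s\|_\sigma\le\sqrt\Lambda+o(1)$, so
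\eqref{eq:flat} gives
\[
|s(a_i)-1|\le\frac{2(\sqrt\Lambda+1)}\Lambda+o(1)\le\frac{12}{25}+o(1).
\]
Thus $s(a_i)\ge\frac12$ for small $\tau$. Define $\hat\theta_i=-q(a_i)/s(a_i)$,
or $\hat\theta_i=0$ if $s(a_i)=0$. This is a function of the sketches. For small
$\tau$, success implies
\begin{align}\label{eq:est}
\|\theta-\hat\theta\|^2\le8\,Q_{0,\theta}(s,q)\le9E .
\end{align}

\emph{Step 3: the sketches are close to a Gaussian regression.}
Let $q_1,\dots,q_k\in\Pi_{k-1}$ be the Lagrange polynomials of
$a_1,\dots,a_k$. Together with the polynomials $\tau^{-1}\omega s_j$, they form
a basis of $\Pi_m$ that does not depend on $\theta$. The data of the solver are
thus equivalent to the sketches of the vectors
\[
q_i(A)b=u_i+o(1),\qquad
\tau^{-1}\omega(A)s_j(A)b=w_j+\sum_i\theta_is_j(\lambda_i)u_i .
\]
These vectors are the columns of $UT_{\tau,\theta}$, where the square matrix
$T_{\tau,\theta}$ depends neither on $U$ nor on $n$. It converges uniformly on
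$\Theta$ to a unit triangular matrix $T_{0,\theta}$.

Let $\Gamma=[g_1,\dots,g_k,h_0,\dots,h_d]$ be a standard Gaussian
$\ell\times(m+1)$ matrix, independent of $\theta$. The law of $\Gamma T$ is
continuous in total variation on the invertible matrices $T$. Fix $\tau$ small
enough for Step 2, and so that the laws of $\Gamma T_{\tau,\theta}$ and
$\Gamma T_{0,\theta}$ are within $\iota$ for all $\theta\in\Theta$. As $\Omega$
has orthonormal rows, $\Omega U$ is distributed as the first $\ell$ rows of $U$.
By (R2), the laws of $\sqrt n\,\Omega U$ and $\Gamma$ are within $\iota$ for
$n\ge n_0$. After these two replacements, we remove the conditioning on
$\Theta$, which costs another $\iota$.

Up to an error $3\iota$, we may therefore bound the probability that
$\|\theta-\hat\theta\|^2\le9E$ in the following model. We have
$\theta\sim\mathcal N(0,(\Lambda/\ell)I_k)$, and $\hat\theta$ is a function of
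the columns of $\Gamma T_{0,\theta}$, namely
\[
g_1,\dots,g_k\qquad\text{and}\qquad
h_j+\sum_i\theta_is_j(a_i)g_i\quad(j=0,\dots,d).
\]

\emph{Step 4: the regression does not determine $\theta$.}
Given these data, $\theta$ is Gaussian with inverse covariance
$F+(\ell/\Lambda)I$, where
$F_{ii'}=\langle g_i,g_{i'}\rangle\sum_js_j(a_i)s_j(a_{i'})$.
By~\eqref{eq:info}, $F_{ii}\le\|g_i\|^2/\Lambda$. Hadamard's determinant
inequality bounds the conditional density of $\theta$ by
\[
\prod_{i=1}^k\Big(\frac{\|g_i\|^2+\ell}{2\pi\Lambda}\Big)^{1/2}.
\]
By independence and Jensen's inequality, this has expectation at most
$(\ell/(\pi\Lambda))^{k/2}$. A ball of squared radius $9E$ in $\R^k$ has volume
at most $(18\pi eE/k)^{k/2}$. Hence
\[
\Prob\big(\|\theta-\hat\theta\|^2\le9E\big)
\le\Big(\frac{18eE\ell}{k\Lambda}\Big)^{k/2}=(18e\beta)^{k/2}.
\]
By~\eqref{eq:est}, success has probability at most
$(18e\beta)^{k/2}+3\iota\le(50\beta)^{k/2}$.
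\end{proof}

Step 3 is a passage to a limit experiment in the sense of Le Cam,
see~\cite[Chapter 9]{vdV}. It does not give explicit values of $\tau$ and
$n_0$. The theorem is thus a statement about high accuracy and large dimension,
and does not contradict the experiments of~\cite{TGB}.

\begin{corollary}\label{cor:law1}
Let $0<\delta\le\frac12$, $C\ge2$ and $\ell\ge4c_\delta^2k$. Let $d^\star$ be
the least $d\ge0$ such that, in every dimension, some sketched solver with
sampling size $\ell$ satisfies~\eqref{eq:goal} on all SPD systems with spectrum
in $[1,\kappa]$. Then
\[
\frac1{20C}\sqrt{\frac{k\kappa}\ell}\;\le\;2d^\star+1\;\le\;
2+\frac{8c_\delta}C\sqrt{\frac{k\kappa}\ell}.
\]
The lower bound holds for all $\ell\ge k$ and $C\ge1$.
\end{corollary}

\begin{proof}
Use a Gaussian sketch with $\epsilon$ as in~\eqref{eq:gauss}. If
$2d+1\ge8\epsilon\sqrt\kappa/C$, the factor in Proposition~\ref{prop:upper} is
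at most $\frac43(1+C/4)\le C$. This proves the upper bound.

The lower bound is immediate if $\kappa<25(2d^\star+1)^2$. Otherwise apply
Theorem~\ref{thm:lower} with $\beta=1/400$. Since $8^{-k/2}<1-\delta$, we must
have $C^2>k\kappa/(400\,\ell(2d^\star+1)^2)$.
\end{proof}

For the choice $\ell=5k$ of~\cite{TGB}, the delay must satisfy
$2d+1\ge\sqrt\kappa/(45C)$. One might instead tie the sampling size to the
number $m$ of steps actually taken, with $\ell=5m$. Since $2d+1\le2m$, this
still requires $m\ge\frac1{20}(k\kappa/C^2)^{1/3}$.

\section{Preconditioning and randomization}\label{sec:prec}

If a factorization $M=LL^t$ is available, Section~\ref{sec:delay} applies to
$L^{-1}AL^{-t}$, and $\cond(M)$ plays no role. PCG needs no such factorization.
We show that sketched solvers cannot dispense with it in the same way.

In this section $\kappa>1$. A \emph{system} is a triple $(A,M,b)$ with $A$ and
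$M$ SPD, such that $B=M^{-1}A$ has spectrum in $[1,\kappa]$. Recall that
$z=M^{-1}b$.

\begin{definition}
A \emph{preconditioned sketched solver} with $m$ steps is defined as in
Definition~\ref{def:solver}, except that its rule reads $\Omega$ and the
sketches
\[
\Omega B^jz,\qquad \Omega MB^jz=\Omega(AM^{-1})^jb\qquad(j=0,\dots,m),
\]
and that its estimate is $x_m=x-p(B)x\in\K_m(B,z)$.
\end{definition}

These two families of vectors span all the iterates, search directions,
residuals and preconditioned residuals of $m$ steps of PCG.

\subsection{Hiding the spectrum from the sketch}

Put $N=m+1$ and fix a basis $p_0,\dots,p_m$ of $\Pi_m$. The two families are
represented by the $n\times N$ matrices
\[
Z=[p_0(B)z,\dots,p_m(B)z],\qquad R=MZ .
\]
The coefficients of PCG are determined by $R^tZ$. The first lemma shows that
$R$ and $Z$ can be prescribed freely, as long as $R^tZ$ is a suitable moment
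matrix. The second shows that a small $R^tZ$ can be invisible to the sketch.

\begin{lemma}\label{lem:realize}
Let $\sigma$ be a positive measure supported on at most $n$ points of
$[1,\kappa]$. Suppose that $G=(\int p_ip_j\,\lambda\,d\sigma)_{i,j}$ satisfies
$hI\preceq G\preceq I$ with $h>0$. Let $R,W\in\R^{n\times N}$ satisfy
$R^tR=I$, $R^tW=0$ and $\|W\|\le3$, and put $Z=RG+W$. Then there is a system
with $\cond(M)\le121/h^2$ such that
\[
[p_0(B)z,\dots,p_m(B)z]=Z,\qquad MZ=R,\qquad \|p(B)x\|_A^2=\int p^2\,d\sigma
\]
for every polynomial $p$.
\end{lemma}

\begin{proof}
We have $R^tZ=G$. Put $Y=I-ZG^{-1}R^t$, so that $YZ=0$ and $Y^tR=0$. Define
\[
M=RG^{-1}R^t+h\,Y^tY .
\]
Then $MZ=R$ and $M(I-RR^t)=hY^t$. It follows that $M$ is invertible, hence SPD,
with
\[
M^{-1}=ZG^{-1}Z^t+h^{-1}(I-RR^t).
\]
From $Z^tZ=G^2+W^tW$ we get $\|Z\|^2\le10$, so $\|M^{-1}\|\le11/h$. From
$YY^t=I-RR^t+WG^{-2}W^t$ we get $\|M\|\le1/h+h+9/h\le11/h$.

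Equip $\R^n$ with the inner product $u^tMv$. Since $Z^tMZ=G$, the map sending
each $p_i$ to the corresponding column of $Z$ is an isometry on the subspace
$\Pi_m$ of $L^2(\lambda\,d\sigma)$. The latter space has dimension at most $n$,
so the map extends to an isometry $J:L^2(\lambda\,d\sigma)\to\R^n$. Let $J^*$
be its adjoint and let $D$ be multiplication by $\lambda$. Put
\[
B=JDJ^*+(I-JJ^*),\qquad A=MB,\qquad b=MJ(1).
\]
The matrix $B$ is self-adjoint for this inner product and has spectrum in
$[1,\kappa]$, so $A$ is SPD. From $BJ=JD$ we get $p(B)z=J(p)$ and
$p(B)x=J(p/\lambda)$. Finally,
$\|p(B)x\|_A^2=J(p/\lambda)^tMJ(p)=\int p^2\,d\sigma$.
\end{proof}

For $n\ge\ell+m+3$, define the effective sampling size
\[
\ell_*=\frac{n\ell}{n-\ell-m-2}.
\]
It satisfies $\ell_*\le2\ell$ as soon as $n\ge2(\ell+m+2)$.

\begin{lemma}\label{lem:hide}
Let $n\ge\ell+m+3$, and let $\Omega$ be fixed with orthonormal rows. Let $R$ be
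an $n\times N$ Haar matrix and $W=(I-RR^t)\Gamma$, where $\Gamma$ is independent
of $R$ and has independent $\mathcal N(0,1/n)$ entries. For every fixed
symmetric $G$, the laws of $(R,\Omega(RG+W))$ and $(R,\Omega W)$ are within
$\frac12\sqrt{\ell_*}\,\|G\|_F$ in total variation.
\end{lemma}

\begin{proof}
Put $X=\Omega R$. Since $\ell+N\le n$, we have $\|X\|<1$ almost surely. Given
$R$, the columns of $\Omega W$ are independent centered Gaussian vectors with
covariance $(I-XX^t)/n$. The first law shifts them by $XG$. The
Kullback--Leibler divergence between the two laws is therefore
\[
\frac n2\,\E\tr(G\Psi G),\qquad
\Psi=X^t(I-XX^t)^{-1}X=(I-X^tX)^{-1}X^tX .
\]
The law of $R$ is invariant under right multiplication by orthogonal matrices,
so $\E\Psi$ is a multiple of $I_N$.

To compute its trace, write $R=\Xi(\Xi^t\Xi)^{-1/2}$ with $\Xi$ standard
Gaussian. The matrices $S_1=\Xi^t\Omega^t\Omega\,\Xi$ and $S_2=\Xi^t\Xi-S_1$ are
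independent Wishart matrices with $\ell$ and $n-\ell$ degrees of freedom, and
$\Psi$ is similar to $S_2^{-1}S_1$. We have $\E S_1=\ell I$ and
$\E S_2^{-1}=I/(n-\ell-N-1)$. Thus $\E\Psi=(\ell_*/n)I$, and the divergence
equals $\ell_*\|G\|_F^2/2$. By Pinsker's inequality, the total variation
distance is at most the square root of half the divergence.
\end{proof}

A solver that learns nothing about $G$ has to guess its polynomial. The
following classical inequality limits what a guess can achieve.

\begin{lemma}\label{lem:harmonic}
There is a probability measure $\varpi$ on $[1,\kappa]$ such that
$\int\log|p|\,d\varpi\ge m\log\rho$ for every residual polynomial $p\in\Pi_m$.
\end{lemma}

\begin{proof}
The map $\lambda(w)=\frac{\kappa+1}2-\frac{\kappa-1}4(w+w^{-1})$ sends the unit
circle onto $[1,\kappa]$, and sends $\rho$ to $0$. The function
$P(w)=w^mp(\lambda(w))$ is a polynomial with $P(\rho)=\rho^m$. Since $\log|P|$
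is subharmonic, its value at $\rho$ is at most its mean on the circle under the
Poisson measure of the point $\rho$. Let $\varpi$ be the image of this measure
under $\lambda(\cdot)$.
\end{proof}

\begin{theorem}\label{thm:prec}
Let $\kappa>1$, $\ell,m\ge1$, $n\ge\ell+m+3$, $C\ge1$ and
$\eta,\iota\in(0,1)$. For every preconditioned sketched solver with $m$ steps
and sampling size $\ell$, there is a system with
\begin{align}\label{eq:precsys}
\cond(M)\le\frac{1089\,(m+1)^2\,\ell_*}{\iota^2\eta^4},\qquad
\|x-\breve x_1\|_A\le\kappa\eta\,\|x\|_A,
\end{align}
on which
\begin{align}\label{eq:precprob}
\Prob\big(\|x-x_m\|_A\le C\kappa\eta\,\|x\|_A\big)\le
\frac{m\log(1/\rho)+\log(2C\kappa\sqrt{m+1})}{\log(1/\eta)}+\iota+e^{-n/2}.
\end{align}
This remains true if the rule is given the vectors $(AM^{-1})^jb$,
$0\le j\le m$, in full.
\end{theorem}

\begin{proof}
\emph{Step 1: the moment matrices.}
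Let $\nu$ be the uniform probability measure on the $N$ zeros of the Chebyshev
polynomial of degree $N$ of the interval $[1,\kappa]$. If $q\in\Pi_{2m+1}$ is
nonnegative on $[1,\kappa]$, then
\begin{align}\label{eq:fejer}
\max_{[1,\kappa]}q\le2N\int q\,d\nu .
\end{align}
Indeed, by the Fej\'er--Riesz theorem, $q(\lambda(w))=|P(w)|^2$ on the unit
circle for a polynomial $P$ with at most $2N$ coefficients. By Cauchy--Schwarz,
$|P|^2$ is at most $2N$ times its mean on the circle. This mean is
$\int q\,d\nu$, because Gauss--Chebyshev quadrature is exact on $\Pi_{2m+1}$.

Take $p_0,\dots,p_m$ orthonormal in $L^2(\lambda\,d\nu)$. For
$\theta\in[1,\kappa]$, put $v_\theta=(p_0(\theta),\dots,p_m(\theta))^t$.
Applying~\eqref{eq:fejer} to $q=\lambda\,(\sum_ip_i(\theta)p_i)^2$ gives
$\theta\|v_\theta\|^2\le2N$. Put $\alpha=\iota/(3N\sqrt{\ell_*})$, and define
the measure $\sigma_\theta$ by
\[
\int g\,d\sigma_\theta=\alpha\Big(g(\theta)+\eta^2\int g\,d\nu\Big).
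\]
It has at most $m+2$ atoms. Its matrix in Lemma~\ref{lem:realize} is
$G_\theta=\alpha(\theta v_\theta v_\theta^t+\eta^2I)$, so
\begin{align}\label{eq:Gtheta}
G_\theta\succeq\alpha\eta^2I,\qquad
\|G_\theta\|_F\le3N\alpha=\iota/\sqrt{\ell_*}\le1 .
\end{align}

\emph{Step 2: the random system.}
Draw $\theta$ from $\varpi$. Independently, draw $(R,W)$ as in
Lemma~\ref{lem:hide}, conditioned on $\|W\|\le3$. By (R1), this event has
probability at least $1-e^{-n/2}$. Lemma~\ref{lem:realize}, with
$\sigma=\sigma_\theta$ and $h=\alpha\eta^2$, gives a system that satisfies the
first bound in~\eqref{eq:precsys}. We have $\|x\|_A^2=\alpha(1+\eta^2)$. The
residual polynomial $1-\lambda/\theta$ gives
$\|x-\breve x_1\|_A^2\le\alpha\eta^2\kappa^2$, which proves the second bound.

\emph{Step 3: the probability of success.}
The event in~\eqref{eq:precprob} implies
$p(\theta)^2+\eta^2\int p^2\,d\nu\le2C^2\kappa^2\eta^2$. Put
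$S=2C\kappa\sqrt N$. By~\eqref{eq:fejer}, we then have
\begin{align}\label{eq:event}
\max_{[1,\kappa]}|p|\le S\qquad\text{and}\qquad|p(\theta)|\le S\eta .
\end{align}
The polynomial $p$ is a function of $(R,\Omega(RG_\theta+W))$, even when the
vectors $(AM^{-1})^jb$ are given in full. Removing the conditioning on $W$
changes the probability of~\eqref{eq:event} by at most $e^{-n/2}$. Replacing
the data by $(R,\Omega W)$ then changes it by at most $\iota/2$, by
Lemma~\ref{lem:hide} and~\eqref{eq:Gtheta}.

After these changes, $p$ is independent of $\theta$. For a fixed $p$ with
$\max|p|\le S$, Lemma~\ref{lem:harmonic} gives
\[
m\log\rho\le\int\log|p|\,d\varpi
\le\log S-\varpi\big(\{|p|\le S\eta\}\big)\log(1/\eta).
\]
So~\eqref{eq:event} now has probability at most
$(m\log(1/\rho)+\log S)/\log(1/\eta)$, which proves~\eqref{eq:precprob}.
\end{proof}

To read the theorem, fix $\kappa$ and $C$ and let $\eta\to0$. PCG reaches the
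relative error $C\kappa\eta$ in one step. Chebyshev iteration reaches it in
$(1+o(1))\log(1/\eta)/\log(1/\rho)$ steps, without looking at any vector. A
sketched solver that takes a fraction $t$ of this number of steps succeeds with
probability at most $t+\iota+e^{-n/2}+o(1)$. The sampling size appears only in
the bound on $\cond(M)$, so the conclusion holds even for $\ell=n-m-3$. By its
last sentence, the theorem also covers unsketched right-preconditioned GMRES
and FOM in the Euclidean inner product.

\subsection{A matching solver}

In~\eqref{eq:precsys}, $1/\eta$ scales like $(\cond(M)/\ell)^{1/4}$. A direct
comparison of the Euclidean residual norm with the energy error loses
$\cond(A)^{1/2}$. To reach the exponent $\frac14$, we use both families of
sketches. For $y\in\K_k(B,z)$ and $r=b-Ay$, put
\[
\Phi(y)=\langle\Omega r,\Omega M^{-1}r\rangle
+\frac\epsilon{1-\epsilon}\,\|\Omega r\|\,\|\Omega M^{-1}r\| .
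\]

\begin{proposition}\label{prop:precupper}
Let $\cond(M)\le\chi$ and $0<\epsilon<1$. Let $\Omega$ be an
$\epsilon$-embedding of $\K_{k+1}(B,z)+M\K_{k+1}(B,z)$. Then $\Phi$ has a
minimizer $y_k$ on $\K_k(B,z)$, and $d$ Chebyshev steps from $y_k$ give an
estimate with
\[
\|x-x_{k+d}\|_A\le2\rho^d\sqrt\kappa\,
\Big(1+\frac{2\epsilon\sqrt\chi}{1-\epsilon}\Big)^{1/2}\|x-\breve x_k\|_A .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:emb},
\[
\langle r,M^{-1}r\rangle\le\Phi(y)\le\langle r,M^{-1}r\rangle
+\frac{2\epsilon}{1-\epsilon}\|r\|\,\|M^{-1}r\| .
\]
We have $\|r\|^2\le\|M\|\langle r,M^{-1}r\rangle$ and
$\|M^{-1}r\|^2\le\|M^{-1}\|\langle r,M^{-1}r\rangle$, so the product of the two
norms is at most $\sqrt\chi\,\langle r,M^{-1}r\rangle$. Since
$A^{-1}\preceq M^{-1}\preceq\kappa A^{-1}$, we obtain
\[
\|x-y\|_A^2\le\Phi(y)\le
\kappa\Big(1+\frac{2\epsilon\sqrt\chi}{1-\epsilon}\Big)\|x-y\|_A^2 .
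\]
Thus $\Phi$ is continuous and coercive, and has a minimizer $y_k$. We conclude
with $\|x-y_k\|_A^2\le\Phi(y_k)\le\Phi(\breve x_k)$ and the Chebyshev bound.
\end{proof}

\begin{corollary}
Fix $\kappa>1$, $k\ge1$, $C\ge1$ and $\delta\in(0,1)$, and let
$\ell\ge4c_\delta^2k$. Let $d^\star_{\rm prec}$ be the least $d\ge0$ such that,
in every dimension, some preconditioned sketched solver with sampling size
$\ell$ satisfies~\eqref{eq:goal} on all systems with $\cond(M)\le\chi$. Then
\eqref{eq:law2} holds as $\chi/\ell\to\infty$.
\end{corollary}

\begin{proof}
Put $t=\log(\chi/\ell)$. With a Gaussian sketch and $\epsilon$ as
in~\eqref{eq:gauss}, the factor in Proposition~\ref{prop:precupper} is
$\mathcal O(\rho^de^{t/4})$. This proves the upper bound, and shows that
$m=k+d^\star_{\rm prec}=\mathcal O(t)$.

For the lower bound, take $n$ so large that $\ell_*\le2\ell$ and
$e^{-n/2}\le1/t$. Put
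\[
\iota=1/t,\qquad \eta^4=2178\,(m+1)^2\,t^2\,\ell/\chi .
\]
Then $\log(1/\eta)=t/4-\mathcal O(\log t)$, so $\eta,\iota\in(0,1)$ for large
$t$. Theorem~\ref{thm:prec} gives a system with $\cond(M)\le\chi$ and
$\|x-\breve x_k\|_A\le\|x-\breve x_1\|_A\le\kappa\eta\|x\|_A$. On this system,
\eqref{eq:goal} and~\eqref{eq:precprob} give
\[
1-\delta\le\frac{m\log(1/\rho)+\mathcal O(\log t)}{t/4-\mathcal O(\log t)}
+\frac2t .
\]
Since $k$ is fixed, the lower bound follows.
\end{proof}

The two sides of~\eqref{eq:law2} differ by the factor $1-\delta$, so the leading
constant is determined as $\delta\to0$. For large $\kappa$, it is
$1/(4\log(1/\rho))\sim\sqrt\kappa/8$. Finally, $\cond(M)$ and $\cond(A)$ agree
within a factor $\kappa$, so the corollary also holds when $\chi$ bounds
$\cond(A)$. With an unfactored preconditioner, the worst-case delay therefore
depends on the condition number of the original matrix.

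\end{document}
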